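# Real Zeros and the Scalability of Synchronization in Positive Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the synchronization of $N$ identical, stabilizable, continuous-time positive linear agents from relative state measurements, under the constraint that all states stay nonnegative. The graphs are undirected, with nonzero Laplacian eigenvalues in a fixed positive interval. A number $z$ is associated with the agent. For one input and $z\ge0$, it is the largest real zero from the input to an actuated state. The quadratic cost of synchronization can be bounded independently of $N$ if and only if $z<0$. In that case one piecewise linear dynamic protocol works for all network sizes, with no restriction on the ratio of the eigenvalue bounds. If $z\ge0$, the dominant pole $a$ is positive, and the agent is irreducible or has one input, then the optimal cost is $N^{z/a+o(1)}$. For $0<z<a$, every linear protocol costs at least $N^{2z/(a-z)-o(1)}$.

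## I. Introduction

### A. Motivation

Identical stabilizable agents can be synchronized by a gain obtained from one Riccati equation [2]. The design needs only a lower bound on the algebraic connectivity, and the number of agents plays no role. When the states are concentrations or populations, they must also remain nonnegative. This paper determines when size-independent performance survives that constraint, and how much is lost when it does not.

The positive consensus problem was studied in [3]–[5], mainly for static gains on a given graph. Gurpegui, Jeeninga, Tegling and Rantzer [1] design a static gain for a whole graph family by linear programming. Their design requires the ratio of the Laplacian eigenvalue bounds to be below a number set by the agent. They leave open a priori conditions for positive synchronization and the extension to directed graphs. Dynamic protocols appear in [6], [7]. They exchange controller states and require a gain $K$ for which $A-BK$ is Metzler and Hurwitz. These conditions concern particular controller structures, so they do not say which limitations are caused by positivity itself. Limitations due to network size are known for consensus without state constraints [8], where they come from the Laplacian spectrum. The limitation found here is present even on complete graphs.

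Two ideas are borrowed. For a single loop, real nonminimum phase zeros are the known obstruction to a nonnegative impulse response [9], and the underlying positivity multipliers go back to Poincaré and Pólya [10], [12]. Signaling through the plant, used in one proof, is classical in decentralized control [11].

For stabilizable agents with $A$ Metzler and $B\ge0$, the contributions are:

(i) A necessary and sufficient condition on the agent, $z<0$, for positive synchronization at a cost independent of $N$ (Theorem 8). Necessity holds even for centralized control. Sufficiency holds with relative measurements only (Protocol 2), and extends to balanced directed graphs (Theorem 12).

(ii) A memoryless protocol, with gain proportional to $N$, that positively synchronizes every such agent on any given connected undirected graph (Theorem 9).

(iii) The exact growth exponent $z/a$ of the optimal cost when $z\ge0$ and $a>0$, for irreducible or single-input agents (Theorem 10). Linear protocols cannot attain it when $0<z<a$ (Theorem 11).

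## II. Model Description

### A. Notation

Inequalities, minima, and the parts $v^\pm=\max\{\pm v,0\}$ are entrywise. The symbol $|\cdot|$ denotes the Euclidean norm and its induced matrix norm. The $L^2$ norms on $[0,T]$ and $[0,\infty)$ are $\|\cdot\|_T$ and $\|\cdot\|$. The rows of $M$ indexed by $S$ form $M_S$. Agent vectors $v_i$ are stacked into $v$, their average is $\bar v$, and $\mathcal Lv$ abbreviates $(\mathcal L\otimes I)v$. Positive constants $C,c$ may change between lines. They never depend on $N$, on the graph within its family, or on the initial state.

Define
$$(\Omega f)(t)=\int_0^te^{-(t-s)}f(s)\,ds .$$
This operator preserves nonnegativity, has norm at most one on $L^2[0,T]$ and $L^\infty[0,T]$, and satisfies $\frac d{dt}\Omega f=f-\Omega f$. For a matrix power series $G(\omega)=\sum_kG_k\omega^k$, put $|G|_1=\sum_k|G_k|$. Then $G(\Omega)$ has norm at most $|G|_1$.

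### B. Graph Description

A graph on $N\ge2$ nodes has weights $w_{ij}\ge0$ and Laplacian $\mathcal L$. Graphs are undirected, except in Section V. Fix $0<\beta\le\gamma$. As in [1], $\mathbb G_{[\beta,\gamma]}$ is the family of connected graphs whose nonzero Laplacian eigenvalues lie in $[\beta,\gamma]$. It has members of every size, such as the complete graph with weights $\beta/N$.

### C. Multi-agent Systems

The agents and their measurements are
$$\dot x_i=Ax_i+Bu_i,\qquad \zeta_i=\sum_{j=1}^Nw_{ij}(x_i-x_j),\tag{1}$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The following is assumed throughout.

**Assumption 1.** $A$ is Metzler, $B\ge0$ has rank $m\ge1$, and $(A,B)$ is stabilizable.

Stabilizability is necessary for synchronization, and dependent columns of $B$ can be deleted. Let $a$ be the largest real part of an eigenvalue of $A$. It is itself an eigenvalue [14]. Let $S$ be the set of nonzero rows of $B$, called the *actuated states*.

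The disagreement is $\delta_i=x_i-\bar x$. On $\mathbb G_{[\beta,\gamma]}$,
$$\beta|\delta|\le|\zeta|\le\gamma|\delta|.\tag{2}$$
A *protocol* is a causal map from $\zeta_i$ to $u_i$, the same for all agents. Controller states start at zero.

### D. Positive Systems

A protocol is *positive* on a graph if $x(0)\ge0$ implies $x(t)\ge0$ for all $t\ge0$.

**Lemma 1.** (a) If an agent starts in $\mathbb R^n_+$ and its actuated states stay nonnegative, then all its states do.

(b) A finite-dimensional, time-invariant, Lipschitz protocol is positive on every graph if $(Bu_i)_j\ge0$ whenever $j\in S$ and $\zeta_{ij}\le0$.

*Proof.* (a) The unactuated states form a positive system driven by the actuated ones.

(b) If $x\ge0$ and $x_{ij}=0$, then $\zeta_{ij}\le0$ and $(Ax_i)_j\ge0$. Hence $\dot x_{ij}\ge0$ for every controller state. By Nagumo's theorem [13], the set $\{x\ge0\}$ is invariant. ∎

## III. Preliminaries

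### A. ARE-based Protocol

Let $X$ be the positive definite solution of $A^\top X+XA-XBB^\top X+I=0$.

**Protocol 1** (cf. [2]). $u_i=-\beta^{-1}B^\top X\zeta_i$.

**Lemma 2.** On $\mathbb G_{[\beta,\gamma]}$, Protocol 1 gives $\bar u=0$ and $|\delta(t)|+|u(t)|\le Ce^{-ct}|\delta(0)|$.

*Proof.* We have $\bar u=0$ because $\bar\zeta=0$. With $\eta_i=B^\top X\delta_i$, the derivative of $\sum_i\delta_i^\top X\delta_i$ is $-|\delta|^2+|\eta|^2-2\beta^{-1}\eta^\top\mathcal L\eta\le-|\delta|^2$. The bound on $u$ follows from (2). ∎

This protocol is not positive in general.

### B. The Critical Zero

**Definition 1.** A real number $\mu$ is a *free rate* if there are $v\in\mathbb R^n$ and $\nu\in\mathbb R^m$ with
$$Av+B\nu=\mu v,\qquad v_S>0 .$$
Otherwise $\mu$ is *blocked*. The *critical zero* $z$ is the supremum of the blocked rates, with $z=-\infty$ if there are none.

For each $\mu$, this is a linear programming feasibility problem.

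**Lemma 3.** (a) $z\le a$.

(b) If $z\ge0$, then $z$ is blocked.

(c) Let $m=1$. Then $z<0$ if and only if no polynomial $[\operatorname{adj}(sI-A)B]_j$, $j\in S$, has a root in $[0,\infty)$. Otherwise $z$ is the largest such root.

*Proof.* (a) For $\mu>a$, take $\nu=\mathbf 1$ and $v=\int_0^\infty e^{-\mu t}e^{At}B\mathbf 1\,dt$.

(b) Let $A-BK$ be Hurwitz. For $\mu$ in a neighborhood of $[0,\infty)$, the vectors $v$ with $(\mu I-A)v\in\operatorname{im}B$ are exactly $(\mu I-A+BK)^{-1}Bq$, $q\in\mathbb R^m$. So being free is an open condition there.

(c) For $\mu\ge0$, the matrix $[\mu I-A,\,-B]$ has rank $n$. Its kernel is spanned by its signed maximal minors, which form $(\operatorname{adj}(\mu I-A)B,\ \det(\mu I-A))$. The polynomials in (c) have leading coefficients $B_j>0$. Thus a nonnegative root is blocked, and any $\mu\ge0$ above all such roots is free. ∎

**Lemma 4.** If $z\ge0$, there is $\xi\ge0$ such that every nonnegative trajectory of one agent starting at $\xi$ satisfies $|x(t)|\ge e^{zt}$.

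*Proof.* Since $z$ is blocked, the subspace $\mathcal V=\{v:(A-zI)v\in\operatorname{im}B\}$ has no element with $v_S>0$. By Gordan's theorem of the alternative, $\mathcal V^\perp$ contains a nonzero $h\ge0$ supported on $S$. Now $\mathcal V^\perp=(A-zI)^\top\ker B^\top$. After scaling $h$, there is therefore $p$ with
$$|p|=1,\qquad p^\top B=0,\qquad p^\top(A-zI)=h^\top .$$
Along any trajectory, whatever the input,
$$\tfrac d{dt}\big(e^{-zt}p^\top x\big)=e^{-zt}h^\top x.\tag{3}$$
The trajectory $e^{At}B\mathbf 1$ is nonnegative, with $p^\top B\mathbf 1=0$ and $h^\top B\mathbf 1>0$. So (3) gives $p^\top e^AB\mathbf 1>0$. Let $\xi$ be the multiple of $e^AB\mathbf 1$ with $p^\top\xi=1$. On a nonnegative trajectory from $\xi$, (3) gives $p^\top x(t)\ge e^{zt}$. ∎

### C. A Positive Factorization

The next lemma constructs a filtered output from which the actuated states are recovered through a nonnegative kernel. It uses Bernstein's theorem [12]: a real polynomial that is positive on $[0,1]$ can, for every sufficiently large $\ell$, be written as $\sum_{k=0}^\ell c_k\tau^k(1-\tau)^{\ell-k}$ with all $c_k>0$.

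**Lemma 5.** Let $\alpha>z$, put $A_\alpha=A-\alpha I$, and suppose that $(A_\alpha,B)$ is stabilizable. There are an $m\times n$ matrix polynomial $F$, an $n\times m$ power series $G$ with $|G|_1<\infty$, and a matrix $Q_0$, such that:

(a) $G_0=BQ_0$ and $F_0BQ_0=I$.

(b) $(G_k)_S\ge0$ for all $k$, and every entry of $(G_0)_S$ is at least $1$.

(c) Every solution of $\dot\zeta=A_\alpha\zeta+B\nu$, for any locally integrable input $\nu$, satisfies
$$\zeta=G(\Omega)F(\Omega)\zeta+\varepsilon,\qquad\|\varepsilon\|\le C|\zeta(0)|.$$

*Proof.* Choose $K$ so that $A_\alpha-BK$ is Hurwitz, with all controllable eigenvalues at $-1$. Then $H=A_\alpha-BK+I$ satisfies $H^nB=0$. Hence $P(\omega)=\sum_{k<n}\omega^kH^kB$ satisfies $(I-\omega H)P(\omega)=B$.

For $\omega\in(0,1]$, the rate $\mu=\alpha-1+1/\omega\ge\alpha$ is free, and $I-\omega H=\omega(\mu I-A+BK)$ is invertible. So some $q$ has $P_S(\omega)q>0$. At $\omega=0$, the vector $q=\mathbf 1$ has this property.

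The condition is open, and it is convex in $q$. A partition of unity and Weierstrass approximation therefore give a polynomial vector $q(\omega)$ with $P_Sq>0$ on $[0,1]$. The greatest common divisor of its entries has no zero on $[0,1]$. Choose it positive there and divide by it.

By the Smith normal form, $q$ is now the first column of a polynomial matrix $Q$ with polynomial inverse. Add a large multiple of $q$ to the other columns and scale $Q$. Then $P_SQ>0$ on $[0,1]$, and every entry of $B_SQ(0)$ is at least $1$.

Choose $\theta\in(0,1)$ with $P_SQ>0$ on $[0,1/\theta]$. Bernstein's theorem gives $\ell$ and matrices $M_k>0$ such that
$$P_S(\omega)Q(\omega)=\sum_{k=0}^\ell M_k(\theta\omega)^k(1-\theta\omega)^{\ell-k}.$$
With $B^\dagger$ a left inverse of $B$, define $Q_0=Q(0)$ and
$$G=(1-\theta\omega)^{-\ell}PQ,\qquad F=(1-\theta\omega)^\ell Q^{-1}B^\dagger(I-\omega H).$$
Then (a) holds. Also $|G|_1<\infty$, since $G$ is analytic for $|\omega|<1/\theta$. Part (b) follows from $G_S=\sum_kM_k\big(\theta\omega/(1-\theta\omega)\big)^k$.

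For (c), write $\dot\zeta=-\zeta+H\zeta+B(\nu+K\zeta)$. This gives
$$(I-H\Omega)\zeta=B\Omega(\nu+K\zeta)+e^{-t}\zeta(0).$$
Put $\Pi=I-BB^\dagger$ and $f=B^\dagger(I-H\Omega)\zeta$. Since $\Pi B=0$, we obtain $(I-H\Omega)\zeta=Bf+e^{-t}\Pi\zeta(0)$.

The function $P(\Omega)f+\varepsilon$, with $\varepsilon(t)=e^{(A_\alpha-BK)t}\Pi\zeta(0)$, solves the same Volterra equation. By uniqueness it equals $\zeta$. Finally, $P(\Omega)f=G(\Omega)F(\Omega)\zeta$. ∎

## IV. Problem Formulation and Main Results

**Definition 2.** $J_N$ is the infimum of the numbers $J$ for which some protocol, on every $N$-node graph in $\mathbb G_{[\beta,\gamma]}$, is positive and gives
$$\|\delta\|^2+\|u\|^2\le J\,|\delta(0)|^2\qquad\text{for all }x(0)\ge0.\tag{4}$$
The protocol may be nonlinear, time varying, and dependent on $N$.

Inequality (4) implies $\delta(t)\to0$, because $\delta$ and $\dot\delta$ are then square integrable. Without the positivity requirement, Lemma 2 would bound $J_N$ for every agent.

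**Problem 1 (Scalable positive synchronization).** Characterize the agents for which $J_N$ is bounded, and find for them a protocol that does not depend on $N$.

**Problem 2 (Price of positivity).** For the other agents, determine how fast $J_N$ grows.

### A. Scalable Positive Synchronization

**Protocol 2 (Gated protocol).** Take $\alpha,F,G,Q_0$ as in Lemma 5, and let
$$D(\omega)=F_0A_\alpha+(1-\omega)\sum_{k\ge1}F_k\omega^{k-1}.$$
Choose $\Lambda\ge1+m|G|_1^2$, and $\rho>0$ with $\rho\ge4|D|_1|G|_1/\beta$. Agent $i$ runs
$$\begin{aligned}
&\chi_{i,0}=\zeta_i,\qquad\dot\chi_{i,k}=(\alpha-1)\chi_{i,k}+\chi_{i,k-1},\quad1\le k\le\deg F,\\
&y_i=\sum_kF_k\chi_{i,k},\qquad g_i=\Big(\min_{j\in S}\zeta_{ij}\Big)^+,\\
&u_i=\rho Q_0\big(\Lambda y_i^--\min\{y_i^+,g_i\mathbf 1\}\big).
\end{aligned}$$

The gate $g_i$ lets an agent remove material only when it exceeds the weighted average of its neighbors in every actuated state. The design uses neither $N$ nor $\gamma$.

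**Theorem 6.** Protocol 2 is positive on every graph. On $\mathbb G_{[\beta,\gamma]}$ it gives
$$|\delta(t)|+|u(t)|\le Ce^{\alpha t}|\delta(0)|.\tag{5}$$

*Proof.* If $\zeta_{ij}\le0$ for some $j\in S$, then $g_i=0$ and $Bu_i=\rho\Lambda G_0y_i^-$. Its actuated entries are nonnegative, so Lemma 1(b) gives positivity.

The protocol is positively homogeneous. Multiply all signals by $e^{-\alpha t}$ and keep their names. Then $A$ becomes $A_\alpha$, and $y_i=F(\Omega)\zeta_i$. Lemma 5(c) and (2) give
$$\zeta_i=G(\Omega)y_i+\varepsilon_i,\qquad\|\varepsilon\|\le C|\delta(0)|.\tag{6}$$
Write $u_i=\rho Q_0(r_i-\phi_i)$, where
$$\phi_i=y_i^+-\Lambda y_i^-,\qquad r_i=(y_i^+-g_i\mathbf 1)^+ .$$
Thus $r_i$ is the action withheld by the gate.

We first bound $r$ in terms of $y^-$. For $j\in S$, (6) and Lemma 5(b) yield
$$\zeta_{ij}\ge\mathbf 1^\top y_i^+-|G(\Omega)y_i^-|-|\varepsilon_i| .$$
So each entry of $r_i$ is at most $|G(\Omega)y_i^-|+|\varepsilon_i|$, and
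$$\|r\|_T\le\sqrt m\,\big(|G|_1\|y^-\|_T+\|\varepsilon\|\big).\tag{7}$$
Since $y^\top r\le\frac12|y^+|^2+\frac12|r|^2$, the choice of $\Lambda$ gives
$$\int_0^Ty^\top(\phi-r)\,dt\ \ge\ \tfrac12\|y^+\|_T^2+\big(\Lambda-m|G|_1^2\big)\|y^-\|_T^2-m\|\varepsilon\|^2\ \ge\ \tfrac12\|y\|_T^2-m\|\varepsilon\|^2.\tag{8}$$

Next let $\vartheta_i=F(\Omega)\delta_i$, so that $y=\mathcal L\vartheta$. By Lemma 5(a),
$$\dot\vartheta_i=\rho(r_i-\phi_i)-\rho(\bar r-\bar\phi)+D(\Omega)\delta_i.\tag{9}$$
Put $V=\frac12\vartheta^\top\mathcal L\vartheta\ge0$. Then $V(0)\le C|\delta(0)|^2$. Since $\bar y=0$,
$$\dot V=-\rho\,y^\top(\phi-r)+y^\top D(\Omega)\delta .$$
Integrating, and using (2), (6) and (8), we obtain
$$\frac\rho2\|y\|_T^2\le V(0)+\rho m\|\varepsilon\|^2+\frac{|D|_1}\beta\|y\|_T\big(|G|_1\|y\|_T+\|\varepsilon\|\big).$$
The coefficient of $\|y\|_T^2$ on the right is at most $\rho/4$. Hence $\|y\|\le C|\delta(0)|$.

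By (2), (6) and $|u|\le C|y|$, the same bound holds for $\|\delta\|$ and $\|u\|$, and therefore for $\|\dot\delta\|$. Thus
$$|\delta(t)|^2\le|\delta(0)|^2+2\|\delta\|\|\dot\delta\|\le C|\delta(0)|^2 .$$
As $F(\Omega)$ is bounded on $L^\infty$, also $|u(t)|\le C|\delta(0)|$. Undoing the scaling gives (5). ∎

The converse comes from a network in which one agent starts above all the others.

**Theorem 7.** If $z\ge0$, then $J_N\to\infty$. If also $a>0$, then $J_N\ge N^{z/a-o(1)}$. Both bounds remain valid for centralized inputs chosen with knowledge of the graph and of $x(0)$.

*Proof.* Let $x_1(0)=\xi$, with $\xi$ from Lemma 4, and let the other agents start at zero. Then $|\delta(0)|\le|\xi|$. Consider any input that keeps the states nonnegative and satisfies the inequality in (4).

Let $\hat x$ and $\hat u$ be the averages over agents $2,\dots,N$. Then
$$x_1=\tfrac N{N-1}\delta_1+\hat x,\qquad\hat x(0)=0,\qquad|\hat u|\le|u|/\sqrt{N-1}.$$
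Put $\Gamma(T)=\int_0^T|e^{At}B|\,dt$. Lemma 4 and Young's convolution inequality give
$$\Big(\int_0^Te^{2zt}dt\Big)^{1/2}\le\|x_1\|_T\le\sqrt J\,|\xi|\Big(2+\frac{\Gamma(T)}{\sqrt{N-1}}\Big).$$
For fixed $T$, this shows $\liminf J_N\ge T/(4|\xi|^2)$. Hence $J_N\to\infty$.

If $a'>a>0$, then $\Gamma(T)\le Ce^{a'T}$. Taking $T=(\log N)/(2a')$ gives $J_N\ge cN^{z/a'}$ for large $N$. Now let $a'\downarrow a$. ∎

The two theorems together solve Problem 1.

**Theorem 8.** Under Assumption 1, for any $0<\beta\le\gamma$, the following are equivalent.

(a) $z<0$.

(b) $\liminf_{N\to\infty}J_N<\infty$.

(c) There is a finite-dimensional, time-invariant, Lipschitz protocol, designed from $A,B,\beta$ alone, that is positive on every graph and gives $|\delta(t)|+|u(t)|\le Ce^{-ct}|\delta(0)|$ on all of $\mathbb G_{[\beta,\gamma]}$.

*Proof.* If $z<0$, choose $\alpha\in(z,0)$ so close to zero that $(A_\alpha,B)$ is stabilizable. Theorem 6 then gives (c). Integration shows that (c) implies (b). By Theorem 7, (b) implies (a). ∎

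**Remark 1.** The criterion does not involve $\beta$ or $\gamma$. The restriction on $\gamma/\beta$ in [1] therefore disappears once nonlinear dynamic protocols are allowed. In exchange, the instantaneous input bound of [1] is in general replaced by $|u_i(t)|\le C\sup_{s\le t}|\zeta_i(s)|$.

### B. The Price of Positivity

Even when $z\ge0$, positive synchronization is possible on each given graph.

**Protocol 3 (Rectified ARE-based protocol).** $u_i=\dfrac N\beta\,(B^\top X\zeta_i)^-$.

**Theorem 9.** On every $N$-node graph in $\mathbb G_{[\beta,\gamma]}$, Protocol 3 is positive and achieves exponential synchronization. Moreover, $J_N\le N\gamma|X|/\beta$.

*Proof.* Positivity holds because $u_i\ge0$.

Let $\eta_i=B^\top X\delta_i$ and $y=\mathcal L\eta$. In each input channel, the $N$ entries of $y$ sum to zero, so their positive and negative parts have equal sums. By Cauchy–Schwarz, $|y^+|^2\le(N-1)|y^-|^2$. Hence
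$$\eta^\top\mathcal L\eta\le|y|^2/\beta\le N|y^-|^2/\beta .$$
For $V=\delta^\top(\mathcal L\otimes X)\delta$, the Riccati equation gives
$$\dot V=-\delta^\top\mathcal L\delta+\eta^\top\mathcal L\eta-\frac{2N}\beta|y^-|^2\le-\delta^\top\mathcal L\delta-\frac\beta N|u|^2 .$$
Thus $\dot V\le-V/|X|$. Integration, with $V(0)\le\gamma|X||\delta(0)|^2$, gives the bound on $J_N$. ∎

The next theorem solves Problem 2 for irreducible and for single-input agents.

**Theorem 10.** Suppose that $z\ge0$ and $a>0$, and that $A$ is irreducible or $m=1$. Then, for any $0<\beta\le\gamma$,
$$\lim_{N\to\infty}\frac{\log J_N}{\log N}=\frac za .$$

The protocol in the proof gives all agents a small common push, which grows at rate $a$. Meanwhile it holds the growth of the disagreement to a rate just above $z$. Once the common state dominates, the linear Protocol 1 can no longer violate positivity.

*Proof.* The lower bound is Theorem 7. If $z=a$, the upper bound is Theorem 9. Assume $z<a$ and fix $\alpha\in(z,a)$. It suffices to show that $J_N\le C(\log N)^2N^{\alpha/a}$ for large $N$.

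*Growth of a common push.* We claim that
$$(e^{At}B\mathbf 1)_j\ge ce^{at}\qquad(j\in S,\ t\ge0).\tag{10}$$
First, there is $v$ with $Av=av$ and $v_S>0$. For irreducible $A$, take the Perron vector. For $m=1$, the rate $a$ is free, so $(aI-A)v=B\nu$ with $v_S>0$. A left eigenvector $\pi$ for $a$ has $\pi^\top B\ne0$ by stabilizability, and this forces $\nu=0$.

Let $U$ be the set of states that cannot be reached from $S$ in the directed graph of $A$. These states evolve autonomously, so $A_{UU}$ is Hurwitz and $v_U=0$. The vector $e^AB\mathbf 1\ge0$ is positive outside $U$, so $e^AB\mathbf 1\ge cv$. Multiplying by $e^{A(t-1)}\ge0$ proves (10) for $t\ge1$. For $t\le1$, use $(e^{At}B\mathbf 1)_j\ge e^{A_{jj}t}(B\mathbf 1)_j$.

Now set
$$\sigma=|\zeta(0)|,\qquad T=\frac{\log N}{2a},\qquad R=e^{\alpha T}\sigma,\qquad\kappa=Te^{(\alpha-a)T}.$$
The protocol has four phases. With the convention $0/0=0$, all inputs vanish when $\sigma=0$, so assume $\sigma>0$.

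*Phase 1, on $[0,1]$: the agents estimate $\sigma$.* Let $W=I-\mathcal L/\gamma$. It has norm one, and it is entrywise nonnegative because $\mathcal L_{ii}\le\gamma$. Choose $k\ge1$ with $(1-\beta/\gamma)^k\le N^{-2}$. Then every entry of $W^k$ is within $N^{-2}$ of $1/N$.

Divide $[0,1]$ into $2k$ rounds of length $\tau=1/(2k)$. Suppose that each agent holds a number $b_i\ge0$ and applies $u_i=b_i\mathbf 1/N$ during a round. Then
$$\zeta_i(t+\tau)-e^{A\tau}\zeta_i(t)=\frac{(\mathcal Lb)_i}N\int_0^\tau e^{As}B\mathbf 1\,ds .$$
The integral is a known nonzero vector, so agent $i$ learns $(Wb)_i$. After $k$ rounds it holds $(W^kb)_i$, which equals $\bar b$ up to relative error $1/N$.

In the first $k$ rounds, start from $b_i=|\zeta_i(0)|$ and call the result $s_i$. In the last $k$ rounds, start from $b_i'=b_i^2/s_i\le2Nb_i$ and call the result $s_i'$. Then
$$\sigma_i:=\sqrt{Ns_is_i'}=\big(1+O(1/N)\big)\sigma$$
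uniformly in $i$. Throughout this phase, $u\ge0$ and $|u|\le2\sqrt m\,\sigma$.

*Phase 2, on $[1,2]$: the common push.* Apply $u_i=\kappa\sigma_i\mathbf 1\ge0$. Then $|u|\le C\kappa\sqrt N\sigma=CTR$. The deviation of $u$ from its average has norm at most $C\kappa\sigma/\sqrt N\le C\sigma$. Hence $|\delta(t)|\le C\sigma$ on $[0,2]$.

For large $N$, we have $\bar x(2)\ge\frac12\kappa\sigma\int_0^1e^{As}B\mathbf 1\,ds$. So (10) gives
$$\big(e^{AT}\bar x(2)\big)_j\ge c\kappa\sigma e^{aT}=cTR\qquad(j\in S).\tag{11}$$

*Phase 3, on $[2,2+T]$: holding the disagreement.* Run Protocol 2 with parameter $\alpha$ and zero initial filter states. By Theorem 6, the states stay nonnegative and
$$|\delta(2+s)|+|u(2+s)|\le Ce^{\alpha s}\sigma .$$
We have $|\bar u|\le|u|/\sqrt N$, $|e^{At}|\le C(1+t)^ne^{at}$ and $e^{aT}=\sqrt N$. The inputs of this phase therefore change $\bar x(2+T)$ by at most
$$C(1+T)^n\sigma\int_0^Te^{-(a-\alpha)s}ds\le C(1+T)^n\sigma .$$
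This is $o(TR)$, since $\alpha>0$. By (11), the actuated entries of $\bar x(2+T)$ are at least $cTR$ for large $N$. Its other entries are nonnegative, so
$$\bar x(2+T)\ge cTR\,B\mathbf 1,\qquad|\delta(2+T)|\le CR .$$

*Phase 4, on $[2+T,\infty)$: linear synchronization.* Run Protocol 1. Now $\bar u=0$, so by (10) the actuated entries of $\bar x(t)$ remain at least $cTR$. By Lemma 2, $|\delta(t)|\le CR$. Since $T\to\infty$, the actuated entries of every $x_i=\bar x+\delta_i$ are positive for large $N$. Lemma 1(a) covers the other entries.

The four phases contribute at most $C\sigma^2$, $CT^2R^2$, $CR^2$ and $CR^2$ to the left side of (4). By (2), $T^2R^2\le C(\log N)^2N^{\alpha/a}|\delta(0)|^2$. ∎

**Remark 2.** This protocol uses $N$ and noise-free measurements. It serves to show that the lower bound for centralized control is attained, in exponent, from relative measurements alone. Protocols 2 and 3 use no signaling.

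Call a protocol *linear* if the closed-loop input depends linearly on $x(0)$. This covers static, dynamic and time-varying linear designs.

**Theorem 11.** If $0<z<a$, every positive linear protocol that satisfies (4) on an $N$-node graph has
$$J\ge N^{2z/(a-z)-o(1)} .$$

*Proof.* Let $x^{(k)}$ be the solution in which agent $k$ starts at $\xi$ and the others start at zero. The sum of these solutions starts synchronized, so its input vanishes by (4). Therefore $\sum_k\bar x^{(k)}=e^{At}\xi$, and
$$\frac1N\sum_kx_k^{(k)}=\frac1N\sum_k\delta_k^{(k)}+\frac1Ne^{At}\xi .$$
The left side is a nonnegative trajectory of one agent starting at $\xi$. For $T\ge1$, Lemma 4 and (4) give
$$ce^{zT}\le\sqrt J\,|\xi|+N^{-1}\|e^{At}\xi\|_T .$$
Fix $a'>a$ and take $T=(\log N)/(a'-z)$. The last term is $o(e^{a'T}/N)=o(e^{zT})$. Hence $J\ge cN^{2z/(a'-z)}$ for large $N$. Now let $a'\downarrow a$. ∎

## V. Directed Graph Families

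Let $\mathbb D_{[\beta,\gamma]}$ be the family of directed graphs with
$$\mathbf 1^\top\mathcal L=0,\qquad|\mathcal L|\le\gamma,\qquad v^\top\mathcal Lv\ge\beta|v|^2\ \text{ for all }v\perp\mathbf 1 .$$
Every strongly connected balanced graph belongs to such a family, and (2) remains valid.

**Theorem 12.** If in addition $\Lambda\ge4m|G|_1^2\gamma^2/\beta^2$, then Protocol 2 is positive and satisfies (5) on $\mathbb D_{[\beta,\gamma]}$. Thus the cost can be bounded uniformly on $\mathbb D_{[\beta,\gamma]}$ by a positive protocol if and only if $z<0$.

*Proof.* Positivity, (6), (7) and (9) did not use the symmetry of $\mathcal L$. In the scaled variables, (9) gives
$$\dot y=\rho\mathcal L(r-\phi)+D(\Omega)\zeta .$$
Put $\psi_i=\phi_i-\bar\phi$. Since $\bar y=0$,
$$|y|^2\le|y^+|^2+\Lambda|y^-|^2=y^\top\phi=y^\top\psi\le|y||\psi| .$$
Hence $|y|\le|\psi|$ and $\sqrt\Lambda\,|y^-|\le|\psi|$.

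The function $V=\frac12y^\top\phi$ has gradient $\phi$ with respect to $y$. Therefore
$$\dot V=\psi^\top\dot y\le-\rho\beta|\psi|^2+\rho\gamma|\psi||r|+|\psi||D(\Omega)\zeta| .$$
Integrating, and using (6) and (7), we obtain
$$\Big(\rho\beta-\frac{\rho\gamma\sqrt m\,|G|_1}{\sqrt\Lambda}-|D|_1|G|_1\Big)\|\psi\|_T^2\le V(0)+C\|\psi\|_T\|\varepsilon\| .$$
The bracket is at least $\rho\beta/4$. So $\|y\|\le C|\delta(0)|$, and the proof of (5) ends as in Theorem 6. Necessity of $z<0$ is Theorem 7, whose proof does not use the graph. ∎

## VI. Examples

Let
$$Z=\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix}.$$

**Example 1 (No static gain works).** Take $A=Z$ and $B=\mathbf 1$. Here $a=1$ and every rate is free.

If $u_i=-K\zeta_i$ is positive on a connected graph, the off-diagonal blocks of the closed loop force $K\ge0$. Each column of $A$ has an off-diagonal zero, so the diagonal blocks force $K\le0$. Thus no static linear gain achieves positive synchronization on any connected graph. Likewise, no $A-BK$ is both Metzler and Hurwitz, as [6], [7] require.

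In Lemma 5, take $\alpha=-\frac14$, $K=\frac34\mathbf 1^\top$ and $B^\dagger=\frac13\mathbf 1^\top$. This yields $F=\frac13\mathbf 1^\top$, $G=\mathbf 1$ and $Q_0=1$. Protocol 2 becomes the memoryless law
$$u_i=\frac5\beta\Big(\frac43(\mathbf 1^\top\zeta_i)^--\big(\min_j\zeta_{ij}\big)^+\Big).$$
It positively synchronizes every undirected network with algebraic connectivity at least $\beta$.

**Example 2 (Complex zeros do not obstruct scalability).** Take $A=Z+dI$ with $d>1$, and $B=(2,2,1)^\top$. This pair is controllable. With $q=s-d$, the polynomials of Lemma 3(c) are
$$2q^2+q+2,\qquad2q^2+2q+1,\qquad q^2+2q+2 .$$
All poles and zeros lie in the open right half-plane, but no zero is real. By Theorem 8, $J_N$ is bounded for every such $d$.

**Example 3 (Every exponent in $(0,1)$ occurs).** For $0<\theta<1$, take
$$A=\begin{bmatrix}\theta&1-\theta\\1-\theta&\theta\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.$$
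Then $a=1$ and $z=\theta$, so $J_N=N^{\theta+o(1)}$. For $\theta=\frac12$, the optimal cost is $N^{1/2+o(1)}$, while linear protocols cost at least $N^{2-o(1)}$.

Appending a decoupled state $\dot x_3=2x_3+u_2$ doubles $a$. It leaves $z$ and the lower bound $N^{\theta-o(1)}$ unchanged. So the hypothesis in Theorem 10 that $A$ is irreducible or $m=1$ cannot simply be dropped.

## VII. Conclusions

For stabilizable positive agents, synchronization with nonnegative states is possible on every connected undirected graph. Within a family with fixed eigenvalue bounds, its cost can be bounded independently of the network size exactly when the critical zero is negative. A gated protocol then achieves this from relative measurements. For irreducible or single-input agents with $z\ge0$ and $a>0$, the optimal cost grows with exponent $z/a$, and attaining this exponent requires nonlinearity when $0<z<a$.

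The exact growth rate remains open for reducible multi-input agents and for $z=a=0$. It is also open whether $z<0$ always allows a size-independent memoryless protocol. Input matrices with entries of both signs, which [1] permits, are not treated here.
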